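# How Many Extra Bits Make Local Q-Tables Near-Optimal in Markovian Dynamic DCOPs?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *Markovian Dynamic DCOP* (MD-DCOP), each constraint has a state that responds to the values its agents choose. Scalable algorithms keep one table per constraint, indexed by its local state, and act by solving a static DCOP. They have no guarantee relative to the optimal centralized policy. We study how much the domains of the static DCOP must be enlarged to obtain one. Let $W$ be the sum of the reward ranges, and let $r\ge 3$ bound the ratio of the largest to the mean range at any one agent. This ratio never exceeds the degree. For bounded local state and domain sizes, we prove three results. (*i*) On every constraint graph, $r^{\tilde O(1/\epsilon^2)}$ extra bits per agent give average reward within $\epsilon W$ of optimal, provided that each constraint forgets its state at a fixed rate. For a fixed discount factor, $r^{\tilde O(1/\epsilon)}$ bits suffice without this condition. (*ii*) If local transition probabilities are bounded below, the tables can be learned in a number of time steps independent of the network size. (*iii*) For small $\epsilon$, $r^{\Omega(1/\epsilon)}$ bits are necessary in the worst case, both for average reward and for discount factors of at least $1/2$. This bound needs no complexity assumption.

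## Introduction

A Distributed Constraint Optimization Problem (DCOP) asks a network of agents to maximize a sum of local rewards (Modi et al. 2005; Petcu and Faltings 2005). Environments that change are usually handled by solving one DCOP per time step. When today's values affect tomorrow's rewards, the DCOP solved today must somehow account for the future.

Nguyen et al. (2014) formalized this situation as the MD-DCOP and proposed to encode the future in learned reward tables. Their Distributed RVI Q-learning indexes each table by the global state, so it needs a broadcast at every step and exponential memory. Their other two algorithms index each table by a local state. These scale, but come without guarantees. The same dilemma arises throughout cooperative reinforcement learning, because local dynamics do not produce local value functions (Koller and Parr 1999).

We therefore ask whether local tables and a static solver can compete with a controller that sees everything. We show that they can, if each agent appends some auxiliary bits to its value. The static DCOP keeps the original constraint graph, and each table is computed from the model of its own constraint. The number of bits does not depend on the number of agents or on the induced width. It is governed by the accuracy $\epsilon$ and by the *imbalance* $r$, which measures how unequal the reward ranges at a single agent are. For bounded local state and domain sizes, $r\ge3$, and small $\epsilon$, the bounds are:

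| Objective | Bits that suffice | Bits needed in the worst case |
|---|---|---|
| Average reward, fixed forgetting rate | $r^{\tilde O(1/\epsilon^2)}$ | $r^{\Omega(1/\epsilon)}$ |
| Fixed discount factor in $[1/2,1)$ | $r^{\tilde O(1/\epsilon)}$ | $r^{\Omega(1/\epsilon)}$ |

Here $\tilde O$ hides powers of $\log(1/\epsilon)$. On graphs of degree three, domains of size doubly exponential in a power of $1/\epsilon$ are thus both sufficient and necessary. If the imbalance is unbounded, no number of bits independent of the network suffices, even at a fixed accuracy.

These results concern what a static solver can achieve. They do not bound its running time, and the enlarged domains are too big for direct use.

## Background: DCOPs

A DCOP has variables $v$, each with a finite domain $D_v$ and each owned by its own agent. It has constraints $i=1,\dots,m$, each of which assigns a reward to the joint values of two variables. Every variable belongs to some constraint. Parallel constraints are allowed, and a unary constraint is made binary by adding a dummy variable. The *constraint graph* has the variables as vertices and the constraints as edges.

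A solver returns an assignment of maximum total reward. Unless stated otherwise, it breaks ties lexicographically.

## Motivating Domain

Consider a sensor that helps track two targets, with one constraint per target. The state $s_i\in\{0,1\}$ of constraint $i$ is the area to which target $i$ will flee if disturbed. The sensor can wait, or it can disturb both targets and scan one area in the next step. Suppose that disturbing them is worthwhile exactly when $s_1=s_2$.

Local tables cannot express this rule. Let $g_i(s_i)$ be the amount by which table $i$ prefers disturbing to waiting. We would need $g_1(s_1)+g_2(s_2)$ to be larger on both agreeing pairs of states than on both disagreeing pairs. But its sum over the agreeing pairs equals its sum over the disagreeing pairs.

One auxiliary bit removes the obstacle. The sensor also announces which area it intends to scan, and each table evaluates that plan separately. Under uncertainty, such a plan would seem to need a branch for every joint outcome of all constraints in the network. Our upper bound shows that a bounded number of branches is enough.

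## Markovian Dynamic DCOPs

In an MD-DCOP (Nguyen et al. 2014), constraint $i$ has a local state $s_i$, a transition function $P_i(s_i'\mid s_i,d_i)$, and a reward $f_i(s_i,d_i)$. Here $d_i$ is the joint value of its two variables. For a global state $\mathbf s$ and a global value $\mathbf d$,

$$P(\mathbf s'\mid \mathbf s,\mathbf d)=\prod_i P_i(s_i'\mid s_i,d_i),\qquad F(\mathbf s,\mathbf d)=\sum_i f_i(s_i,d_i).$$

We use the following parameters.

- Each constraint has at most $S$ states, and each domain has at most $D\ge2$ values.
- Each constraint has a *weight* $w_i>0$ with $0\le f_i\le w_i$. The total weight is $W=\sum_i w_i$.
- Let $\bar w_v$ be the mean weight of the constraints containing $v$. The *imbalance* is at most $r$ if $w_i\le r\bar w_v$ whenever $i$ contains $v$. Both the maximum degree and $\max_i w_i/\min_i w_i$ are valid choices of $r$.
- The instance is *$\lambda$-forgetful* if $P_i(\cdot\mid s_i,d_i)$ and $P_i(\cdot\mid \tilde s_i,d_i)$ are always within total variation distance $1-\lambda$. Every instance is $0$-forgetful. If all local transition probabilities are at least $p$, it is $p$-forgetful.

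Forgetfulness does not limit how strongly values influence transitions.

**Definition 1** *From a given initial state, the average reward and the discounted reward of a policy are*

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}F(\mathbf s^t,\mathbf d^t)\qquad\text{and}\qquad(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tF(\mathbf s^t,\mathbf d^t).$$

*Under either objective, the **loss** of a policy is its largest shortfall, over all initial states, relative to policies that observe the entire global history.*

**Definition 2** *A **table policy with $b$ auxiliary bits** gives each variable $v$ the lifted domain $D_v\times\{0,1\}^b$, and each constraint $i$ on variables $u,v$ a table $q_i(s_i,z_u,z_v)$. In state $\mathbf s$, the agents solve the static DCOP*

$$\max_{\mathbf z}\ \sum_i q_i(s_i,z_u,z_v) \tag{1}$$

*and each agent plays the first component of its lifted value $z_v$.*

## Lifted Q-Tables

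We first record two properties of centralized value iteration. We then construct local tables that imitate it.

### (Centralized) Value Iteration

Fix $\gamma\in(0,1)$, and write $PV(\mathbf s,\mathbf d)$ for the expectation of $V$ at the next state. Define

$$V_0=0,\qquad Q_{h+1}=F+\gamma PV_h,\qquad V_{h+1}(\mathbf s)=\max_{\mathbf d}Q_{h+1}(\mathbf s,\mathbf d). \tag{2}$$

Since $0\le V_1\le W$, induction gives $0\le V_{h+1}-V_h\le\gamma^hW$.

**Lemma 1** *In a $\lambda$-forgetful instance, changing the state of constraint $i$ changes $V_h$ by at most $w_i/(1-\gamma(1-\lambda))$.*

**Proof:** Let $c_h$ be the largest such change. Take two global states that differ only at $i$, and apply the same $\mathbf d$ in both. The rewards differ by at most $w_i$. The next-state distributions are products that differ only in factor $i$, by at most $1-\lambda$ in total variation. Maximizing over $\mathbf d$ gives $c_{h+1}\le w_i+\gamma(1-\lambda)c_h$, and $c_0=0$. ■

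The bound in Lemma 1 is at most $w_i/(1-\gamma)$. If $\lambda>0$, it is also at most $w_i/\lambda$.

**Lemma 2** *Suppose that a policy always plays a value $\mathbf d$ with $Q_{H+1}(\mathbf s,\mathbf d)\ge V_{H+1}(\mathbf s)-\eta$. Then its discounted loss is at most $\eta+\gamma^HW$. If $\lambda>0$, its average-reward loss is at most $\eta+\gamma^HW+(1-\gamma)W/\lambda$.*

**Proof:** Let $A=F+\gamma PV_H-V_H$. Then $A\le\gamma^HW$ everywhere, and $A\ge-\eta$ along the given policy. For any policy, telescoping gives

$$\mathbb E\sum_t\gamma^tF(\mathbf s^t,\mathbf d^t)=V_H(\mathbf s^0)+\mathbb E\sum_t\gamma^tA(\mathbf s^t,\mathbf d^t),$$

which proves the first claim. For the second, write

$$F=A+(V_H-PV_H)+(1-\gamma)PV_H.$$

The middle term telescopes in expectation. By Lemma 1, the last term stays in a fixed interval of length $(1-\gamma)W/\lambda$. ■

### Algorithm Description

Let $0<\epsilon\le1/2$, let $r\ge2$ bound the imbalance, and put $\alpha=\epsilon/8$. For discounted reward, $\gamma$ is the given discount factor. For average reward, set $\gamma=1-\alpha\lambda$. Define

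$$H=\Big\lceil\frac{\ln(1/\alpha)}{1-\gamma}\Big\rceil,\qquad R=(r/\alpha)^{1/\alpha},\qquad C=\Big\lceil\frac{R\,\ln(2HSD^2/\alpha)}{\alpha^2(1-\gamma)^4}\Big\rceil. \tag{3}$$

Let $\mathcal T$ be the set of words over $\{1,\dots,C\}$ of length at most $H$. A lifted value of $v$ is a function $z_v:\mathcal T\to D_v$. Its entry $z_v(\varnothing)$ at the empty word is the value played. The remaining entries fit into

$$b=2C^H\lceil\log_2D\rceil \tag{4}$$

auxiliary bits. Surplus bit patterns are decoded arbitrarily.

**Step 1:** The *level* of constraint $i$ is $\lfloor\log_{r/\alpha}w_i\rfloor$. The agents share one uniformly random residue modulo $\lceil1/\alpha\rceil$. Constraint $i$ is *pruned* if its level has that residue, or if $w_i<\alpha\bar w_v$ for one of its variables $v$. A pruned constraint uses the zero table.

**Step 2:** Each remaining constraint independently draws $C$ maps $\phi_i^1,\dots,\phi_i^C$. Each entry $\phi_i^c(s_i,d_i)$ is an independent sample from $P_i(\cdot\mid s_i,d_i)$.

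**Step 3:** Each remaining constraint $i$, on variables $u,v$, computes its table. Given $(s_i,z_u,z_v)$, put

$$d_i^\omega=(z_u(\omega),z_v(\omega)),\qquad s_i^\varnothing=s_i,\qquad s_i^{\omega c}=\phi_i^c(s_i^\omega,d_i^\omega).$$

The table entry is

$$q_i(s_i,z_u,z_v)=\sum_{\omega\in\mathcal T}(\gamma/C)^{|\omega|}f_i(s_i^\omega,d_i^\omega). \tag{5}$$

**Step 4:** At every time step, the agents solve (1) and play $z_v(\varnothing)$.

Steps 1–3 run only once, so the resulting policy is stationary.

### Theoretical Properties

A *component* is a connected component of the graph of unpruned constraints. It is an MD-DCOP in its own right. We first show that pruning is cheap and leaves comparable weights in each component.

**Lemma 3** *The pruned constraints have expected total weight at most $3\alpha W$. Within a component, any two weights differ by a factor of at most $R$.*

**Proof:** The residue rule removes each constraint with probability at most $\alpha$. The other rule removes weight at most $\sum_v\deg(v)\,\alpha\bar w_v=2\alpha W$.

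If unpruned constraints $i,j$ share a variable $v$, then $w_j\le r\bar w_v\le(r/\alpha)w_i$. Their levels therefore differ by at most one, so a component cannot cross a removed level. It occupies at most $\lceil1/\alpha\rceil-1\le1/\alpha$ consecutive levels. ■

Next, we replace the independent noise of all constraints by a single $C$-sided die. Let $\hat P$ be the transition function that draws one uniform $c\in\{1,\dots,C\}$ and applies $\phi_i^c$ at every constraint $i$. Define $\hat Q_h$ and $\hat V_h$ by (2), with $\hat P$ in place of $P$. The two transition functions can be far apart in total variation, but their optimal values are close.

**Lemma 4** *Fix the pruning, and consider a component of total weight $W'$. With probability at least $1-\alpha$, its functions satisfy $\|\hat Q_{H+1}-Q_{H+1}\|_\infty\le\alpha W'$.*

**Proof:** Let the component have $m'$ constraints, and fix $(h,\mathbf s,\mathbf d)$ with $1\le h\le H$. The quantity $\hat PV_h(\mathbf s,\mathbf d)$ has mean $PV_h(\mathbf s,\mathbf d)$ and is a function of $m'C$ independent maps. By Lemma 1, replacing one map $\phi_i^c$ changes it by at most $w_i/((1-\gamma)C)$.

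Lemma 3 gives $\sum_iw_i^2\le RW'^2/m'$. The squares of these bounds therefore sum to at most

$$\nu=\frac{RW'^2}{m'C(1-\gamma)^2}.$$

By the bounded differences inequality (McDiarmid 1989), a deviation from the mean larger than $\delta$ has probability at most $2e^{-2\delta^2/\nu}$. For $\delta=\alpha(1-\gamma)W'$, Equation 3 bounds this by $2(\alpha/(2HSD^2))^{m'}$.

There are at most $H(SD^2)^{m'}$ triples $(h,\mathbf s,\mathbf d)$. Hence, with probability at least $1-\alpha$, we have $\|(\hat P-P)V_h\|_\infty\le\delta$ for all $h\le H$. On this event,

$$\|\hat V_{h+1}-V_{h+1}\|_\infty\le\|\hat Q_{h+1}-Q_{h+1}\|_\infty\le\gamma\big(\|\hat V_h-V_h\|_\infty+\delta\big).$$

The error therefore never exceeds $\delta/(1-\gamma)=\alpha W'$. ■

The size of the component cancels in this proof. The number of state–value pairs is exponential in $m'$, and so is the concentration. We now show that $\hat Q_{H+1}$ decomposes exactly into local tables.

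**Lemma 5** *For any union of components,*

$$\hat Q_{H+1}(\mathbf s,\mathbf d)=\max_{\mathbf z:\ \mathbf z(\varnothing)=\mathbf d}\ \sum_iq_i(s_i,z_u,z_v).$$

**Proof:** We use induction on $H$, keeping the maps fixed. For $H=0$, both sides equal $F(\mathbf s,\mathbf d)$.

For $H>0$, group the nonempty words in (5) by their first letter. The sum becomes $F(\mathbf s,\mathbf d)$ plus $\gamma/C$ times $C$ sums of the same form and of depth $H-1$. The $c$-th sum starts from the state $(\phi_i^c(s_i,d_i))_i$. These sums involve disjoint entries of $\mathbf z$, so they can be maximized separately. By induction, the maximum is $F+\gamma\hat P\hat V_H$. ■

**Theorem 1** *Consider an MD-DCOP of imbalance at most $r$ on any constraint graph. For average reward, assume that it is $\lambda$-forgetful with $\lambda>0$. Steps 1–4 produce a table policy whose expected loss, over the random choices in Steps 1 and 2, is at most $\epsilon W$. In particular, some fixed tables have loss at most $\epsilon W$.*

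*For fixed $S$, $D$, and $\lambda$ or $\gamma$, the number of auxiliary bits is*

$$(r/\epsilon)^{O(\epsilon^{-2}\log(1/\epsilon))}\ \text{ for average reward},\qquad(r/\epsilon)^{O(\epsilon^{-1}\log(1/\epsilon))}\ \text{ for discounted reward}.$$

*If the solver may return any assignment within $\eta$ of the optimum of (1), the bound on the loss becomes $\epsilon W+\eta$.*

**Proof:**

**Step 1:** Let $\mathcal G$ be the union of the components that satisfy the conclusion of Lemma 4. By Lemmas 3 and 4, the constraints outside $\mathcal G$ have expected total weight at most $4\alpha W$. They contribute at most their weight to the loss.

**Step 2:** Components share no variables. By induction on $h$, the functions $Q_h$ and $\hat Q_h$ of $\mathcal G$ are the sums of those of its components. Thus $\|\hat Q_{H+1}-Q_{H+1}\|_\infty\le\alpha W$ on $\mathcal G$.

**Step 3:** Problem (1) also separates over components, so an $\eta$-optimal solution is $\eta$-optimal on $\mathcal G$. By Lemma 5, the value played on $\mathcal G$ maximizes $\hat Q_{H+1}$ up to $\eta$. It therefore maximizes $Q_{H+1}$ up to $\eta+2\alpha W$.

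**Step 4:** We have $\gamma^H\le\alpha$, and for average reward we also have $(1-\gamma)/\lambda=\alpha$. Lemma 2 bounds the loss on $\mathcal G$ by $\eta+4\alpha W$. Adding Step 1 gives $\eta+8\alpha W=\eta+\epsilon W$. The bounds on $b$ follow from (3) and (4). ■

Static DCOPs are the special case $S=1$, so near-optimal control requires the ability to approximate them. Theorem 1 gives a converse on the same graph. We now remove the assumption that the transition functions are known.

**Corollary 1** *Suppose that rewards and weights are known, and that the unknown local transition probabilities are all at least a known $p>0$. After $O(S^3D^6/(\epsilon^6p^5))$ time steps of uniformly random play, the constraints can build, from their own observations, tables with expected average-reward loss at most $2\epsilon W$. The number of bits is that of Theorem 1 with $\lambda=p$.*

**Proof:** Estimate $P_i(\cdot\mid s_i,d_i)$ from the first $K$ visits to $(s_i,d_i)$, and arbitrarily if there are fewer. At every step after the first, this pair is visited with conditional probability at least $p/D^2$. After $1+\lceil2KD^2/p\rceil$ steps, binomial domination and Chebyshev's inequality show that it has fewer than $K$ visits with probability at most $2/K$.

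The empirical distribution of $K$ samples has expected total variation error at most $\sqrt{S/K}$. The largest error $e_i$ at constraint $i$ thus satisfies $\mathbb Ee_i\le3SD^2\sqrt{S/K}$.

Run Steps 1–4 on the estimated model $P'$. Lemma 4 applies to it, since that lemma needs no forgetfulness. Replacing one factor of $P$ at a time and using Lemma 1 gives

$$\|(P'-P)V_h\|_\infty\le\sum_iw_ie_i/(1-\gamma).$$

By the recursion in the proof of Lemma 4, the estimated and true $Q_{H+1}$ differ by at most $\sum_iw_ie_i/(1-\gamma)^2$. Twice this amount is added in Step 3 of the proof of Theorem 1. The addition has expectation at most $\epsilon W$ when $K=\lceil36S^3D^4\epsilon^{-2}(1-\gamma)^{-4}\rceil$, and here $1-\gamma=\epsilon p/8$. ■

On graphs of bounded degree, Theorem 1 holds for all weights with the same $b$. This yields a guarantee for every individual constraint.

**Corollary 2** *Consider a $\lambda$-forgetful instance with $\lambda>0$, rewards in $[0,1]$, and degree at most $r$. Fix an initial state and any stationary policy, and let $\rho_i$ be the average reward that it gives constraint $i$. Some distribution over table policies with the $b$ of Theorem 1 gives every constraint $i$ expected average reward at least $\rho_i-\epsilon$.*

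**Proof:** Take positive $w_i$ that sum to one, and apply Theorem 1 to the rewards $w_if_i$. The resulting table policy $\pi$ satisfies $\sum_iw_i(\rho_i^\pi-\rho_i)\ge-\epsilon$. Table policies induce only finitely many maps from states to values, so by continuity such a policy also exists when some $w_i$ vanish. The minimax theorem completes the proof. ■

The construction also extends to factored models in which local states interact.

**Corollary 3** *Let $P_i$ and $f_i$ also depend on the current states of other constraints, with each local state read by at most $\Delta$ constraints. Let all $w_i=1$. Then discounted loss at most $\epsilon m$ is attained by solving one static DCOP per step, with domain sizes that depend only on $\epsilon,\gamma,\Delta,S,D$. This DCOP has a variable for each agent and each local state. Its $i$-th table is indexed by $s_i$ and involves only the variables for what constraint $i$ reads or updates.*

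**Proof:** Omit the pruning. The recursion in Lemma 1 becomes $c_{h+1}\le\Delta(1+c_h)$, so $c_h\le(2\Delta)^h$. Lemma 4 then holds for the whole instance once $C$ is multiplied by $(2\Delta)^{2H}$. Fix maps that satisfy it.

Make the array $(s_i^\omega)_{\omega\in\mathcal T}$ a variable. Table $i$ returns the sum in (5) if this array starts at $s_i$ and obeys the maps $\phi_i^c$. Otherwise it returns $-\infty$. Every $\mathbf z$ has exactly one extension of finite reward, so Lemma 5 still holds. The discounted part of Lemma 2 bounds the loss by $3\alpha m$. ■

## Lower Bound

We now show that the exponential dependence on $1/\epsilon$ and the polynomial dependence on $r$ are unavoidable. The bound covers a class of policies broad enough to include learning algorithms.

**Definition 3** *An **adaptive table policy** makes a fixed number of solver calls per time step, each on the original graph with fixed lifted domains. The last call determines the values played. A constraint's table in a call may depend on:*

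- *shared randomness and the entire global history before this time step;*
- *its own current state; and*
- *the lifted values that its two variables received in earlier calls.*

*The **width** of the policy is the sum, over the calls, of $\log_2$ of the largest lifted domain size.*

A table policy with $b$ auxiliary bits has width at most $b+\log_2D$.

Our instance has two sides joined by few constraints. To earn nearly all of the reward, the right side must immediately reproduce a long random string that appears on the left. A short fingerprint, chosen one step later, checks that it did so. Since a policy can afford to violate some constraints, every check must be robust.

### Assignment Testers

All distances between strings are relative Hamming distances. We use the following form of the PCP theorem.

**Theorem 2 (Dinur 2007)** *There are a finite alphabet $\Sigma$ and a constant $\kappa\in(0,1]$ with the following property. Every satisfiable Boolean circuit $\Phi$ has a polynomial-size system of binary constraints, on its input bits and on additional $\Sigma$-valued variables, such that:*

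- *every input accepted by $\Phi$ has an extension that satisfies all constraints; and*
- *if an input is at distance $\delta$ from the set of accepted inputs, every extension violates at least a $\kappa\delta$ fraction of the constraints.*

We apply this to relations on at most three strings of different lengths. Repeat each string until the lengths agree, let the circuit also check the repetitions, and identify the repeated input variables. We call the resulting system a *tester*. If at most a $\theta$ fraction of its constraints is violated, then the relation contains a tuple whose strings are each within $3\theta/\kappa$ of the given ones.

By the Gilbert–Varshamov bound, there is an integer $c_0$ such that every length $\ell$ has a linear code $E:\{0,1\}^\ell\to\{0,1\}^{c_0\ell}$ of distance at least $1/4$. We take it in systematic form, so that $E(x)$ begins with $x$.

### Instance Description

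Let $N\ge16$ be a power of two, and let $k=4\log_2N$. Identify $\{0,1\}^k$ with the field of size $2^k$. For $x\in\{0,1\}^N$, let $g_x$ be the polynomial over this field whose coefficients are the bits of $x$. If $x\ne y$, then $g_x$ and $g_y$ agree at fewer than $N$ points.

The left side has blocks of Boolean variables $X,X',U,Z$, and the right side has blocks $Y,Y',Z'$. The blocks $X,X',Y,Y'$ have length $c_0N$, the block $U$ has length $k$, and $Z,Z'$ have length $2c_0k$.

Each constraint pays its weight when satisfied and zero otherwise. There are seven groups of constraints. Each group has total weight one, divided equally among its members.

1. **Source.** There are $N$ constraints whose states are fresh uniform bits, forming a string $x^t$. They require the first $N$ bits of $X$ to equal $x^t$.
2. **Seed.** There are $k$ constraints whose states are fresh uniform bits, forming a string $\sigma^t$. They require $U=\sigma^t$.
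3. **Left memory.** For each $j$, a constraint on $(X_j,X'_j)$ requires $X'_j$ to equal its state. Its next state is $X_j$, flipped with probability $p$.
4. **Right memory.** The same construction is applied to $(Y_j,Y'_j)$.
5. **Left tester.** It tests that $X'=E(x)$ and $Z=E(U,g_x(U))$ for some $x$.
6. **Right tester.** It tests that $Y'=E(y)$ and $Z'=E(u,g_y(u))$ for some $y$ and $u$.
7. **Link.** For each $j$, a constraint requires $Z_j=Z'_j$.

Both tested relations have circuits of polynomial size, so there are $N^{O(1)}$ constraints. Fix absolute constants $\theta,\delta,p>0$ such that

$$\delta=3\theta/\kappa+2\theta,\qquad c_0\delta+\theta\le1/10,\qquad p=\theta/32. \tag{6}$$

Finally, we reduce the degree to a given integer $r\ge3$. Replace each variable by a rooted tree of copies, with at most $r-1$ children per node and one leaf for each occurrence of the variable in a constraint. That occurrence now uses the leaf. Each tree edge is an equality constraint, whose weight is the total weight of the occurrences below it.

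The trees can be chosen to have depth $O(1+\log_rN)$. The edges at any one depth, over all trees, have total weight at most $14$. Hence, for an absolute constant $c_1$,

$$W\le c_1(1+\log_rN). \tag{7}$$

From now on, the value of an original variable means the value at its root. Let $\ell_t$ be the total violated weight at time $t$, so that the reward is $W-\ell_t$. A leaf can differ from its root only if it lies below a violated edge. This gives the following property.

> (∗) At time $t$, the constraints of the seven groups that are violated, or that use a leaf differing from its root, have total weight at most $\ell_t$.

### Theoretical Properties

We start the process with all memory states equal to zero and with uniform $x^0$ and $\sigma^0$.

**Lemma 6** *Every adaptive table policy of width at most $N/(8c_0k)$ satisfies $\mathbb E[\ell_t+\ell_{t+1}]\ge\theta/2$ for all $t\ge0$.*

**Proof:** Let $\tilde x$ and $\tilde y$ be the nearest-codeword decodings of $X$ and $Y$ at time $t$, with ties broken by a fixed rule. Let $e$ be the total weight of the memory constraints that flip between times $t$ and $t+1$. Consider three events:

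- (a) $e>\theta$.
- (b) $\tilde x\ne\tilde y$, and $\sigma^{t+1}$ is within $1/10$ of a point at which $g_{\tilde x}$ and $g_{\tilde y}$ agree.
- (c) $x^t$ is within $1/10$ of $\tilde y$.

**Step 1:** We show that $\ell_t+\ell_{t+1}\le\theta$ implies one of these events. Assume this inequality, and assume that $e\le\theta$.

By (∗) and the tester guarantee, there are $x,u,y,u'$ such that, at time $t+1$, the blocks $X',U,Z,Y',Z'$ are respectively within $3\theta/\kappa$ of

$$E(x),\quad u,\quad E(u,g_x(u)),\quad E(y),\quad E(u',g_y(u')).$$

The link places $Z$ within $\theta$ of $Z'$. The two codewords near them are then within $6\theta/\kappa+\theta<1/4$ of each other, so they are equal. Thus $g_x(u)=g_y(u)$.

By (∗), the block $X$ at time $t$ is within $\ell_t+e+\ell_{t+1}\le2\theta$ of $X'$ at time $t+1$. It is therefore within $\delta<1/8$ of $E(x)$, and so $x=\tilde x$. Likewise, $y=\tilde y$.

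The seed constraints place $\sigma^{t+1}$ within $\delta\le1/10$ of $u$. The source constraints place $x^t$ within $c_0\delta+\theta\le1/10$ of $x$. Hence (b) holds if $x\ne y$, and (c) holds if $x=y$.

**Step 2:** We bound the probabilities of (a) and (b). Since $\mathbb Ee=2p=\theta/16$, event (a) has probability at most $1/16$.

A ball of radius $1/10$ in $\{0,1\}^\ell$ has at most $2^{\ell/2}$ points. The seed $\sigma^{t+1}$ is uniform and independent of $(\tilde x,\tilde y)$. Event (b) therefore has probability at most $N2^{-k/2}=1/N\le1/16$.

**Step 3:** We bound the probability of (c). Fix the shared randomness, the history before time $t$, and all current states other than $x^t$. The string $x^t$ is still uniform.

Call the $2c_0k$ right-side endpoints of the link constraints the *boundary*. All other right-side variables occur only in right-side constraints. In any solver call, their lifted values form the lexicographically first maximizer of the right-side tables given the boundary values. Otherwise, replacing them would give a better solution, or an equally good and lexicographically earlier one.

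By induction over the calls, all right-side tables and values are determined by the sequence of boundary values. There are at most $2^{N/4}$ such sequences, by the bound on the width. Thus $\tilde y$ takes at most $2^{N/4}$ values as $x^t$ varies. Event (c) has probability at most $2^{N/4}2^{-N/2}\le1/16$.

Together, the three steps show that $\ell_t+\ell_{t+1}>\theta$ with probability at least $13/16$. ■

**Theorem 3** *There are absolute constants $c,\epsilon_0,p>0$ and $D_0$ with the following property. For every integer $r\ge3$ and every $0<\epsilon\le\epsilon_0$, some MD-DCOP of degree at most $r$ forces every adaptive table policy of width at most $r^{c/\epsilon}$ to have loss greater than $\epsilon W$. This holds for average reward and for every discount factor in $[1/2,1)$.*

*The instance is $1$-forgetful, has at most two states per constraint and $D_0$ values per variable, and has all local transition probabilities at least $p$.*

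**Proof:** The instance above has the stated structure. Consider the centralized policy that plays

$$X=Y=E(x^t),\quad X'=Y'=E(x^{t-1}),\quad U=\sigma^t,\quad Z=Z'=E\big(\sigma^t,g_{x^{t-1}}(\sigma^t)\big),$$

where $x^{-1}=0$. It gives all copies of a variable the same value and uses satisfying extensions in both testers. It violates only flipped memory constraints. From each of our initial states, it therefore earns at least $W-2p=W-\theta/16$ under either objective.

Now take a policy of width at most $N/(8c_0k)$, and pair each even time step with its successor. By Lemma 6, its average reward, averaged over our initial states, is at most $W-\theta/4$. Its discounted reward, averaged in the same way, is at most

$$W-(1-\gamma)\sum_{t\text{ even}}\gamma^{t+1}\frac\theta2=W-\frac{\gamma\theta}{2(1+\gamma)}\le W-\frac\theta8.$$

In both cases, the loss is at least $\theta/16$.

Let $c_2=\theta/(64c_1)$, and let $N$ be the largest power of two not exceeding $r^{c_2/\epsilon}$. For $\epsilon\le c_2$, Equation 7 gives $\epsilon W\le\theta/32$, which is less than the loss. If $\epsilon_0$ is small enough, then $N\ge16$ and

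$$\frac{N}{8c_0k}\ge\sqrt{2N}\ge r^{c_2/(2\epsilon)}.$$

Taking $c=c_2/2$ completes the proof. ■

Theorem 3 has three notable special cases.

- For $r=3$, lifted domains of size $2^{2^{\Omega(1/\epsilon)}}$ are necessary.
- For $\epsilon=\epsilon_0$ and growing $r$, the instance has $m=N^{O(1)}$ constraints, so $m^{\Omega(1)}$ auxiliary bits are necessary.
- Distributed R-learning and Decomposed Distributed Q-learning (Nguyen et al. 2014), run with lexicographic tie-breaking, have bounded width on these instances. On some instance of degree three, they lose a constant fraction of $W$, whatever their learning rates and exploration bonuses.

## Related Work

**Related DCOP Models:** Nguyen et al. (2014) decompose the optimal value of an MD-DCOP into terms that each depend on the global state. Lemmas 4 and 5 give an approximate decomposition whose terms depend on local states, at the price of a maximization over auxiliary values. Léauté and Faltings (2011) use sampling for single-stage stochastic DCOPs. Hoang et al. (2016) collapse a dynamic DCOP into a static one whose values are sequences. Their random variables are exogenous and their plans are fixed in advance, whereas our benchmark is the optimal feedback policy.

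**Related MDP Models:** Acting greedily on a sum of local tables is the basis of coordinated reinforcement learning (Guestrin, Lagoudakis, and Parr 2002; Kok and Vlassis 2006). Guarantees for factored value functions depend on how well the chosen basis fits the problem (Guestrin et al. 2003). Chen and Peng (2025) characterize when the value of a fixed policy is additive and bound the error otherwise. Gupta et al. (2026) give one-step games that pairwise utilities cannot represent. Theorem 3 applies even though the true rewards are pairwise and auxiliary values are allowed.

For average-reward networked MDPs, Qu et al. (2020) reach approximate stationary points under a weak-interaction condition. Zhang et al. (2026) obtain global convergence for a strongly entropy-regularized objective. These methods are cheaper than ours, since they call no global solver. We are not aware of earlier network-independent upper and lower bounds on the size of local tables that compete with the unrestricted optimum on arbitrary graphs.

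**Related Techniques:** The tree $\mathcal T$ comes from sparse sampling (Kearns, Mansour, and Ng 2002) and multistage sample average approximation (Shapiro 2006). It also resembles the round reduction for Arthur–Merlin games (Babai and Moran 1988). The standard analyses require a branching factor that grows with the dimension of the decisions, and Lemmas 1, 3, and 4 remove that dependence. Fixing the randomness of a simulator follows Ng and Jordan (2000), and the residue rule is the shifting technique of Baker (1994).

Assignment testers are due to Dinur and Reingold (2006) and Ben-Sasson et al. (2006). Drucker (2011) applied them to stochastic constraint satisfaction. Checking a long untrusted message with a short polynomial fingerprint is standard in authentication (Naor, Segev, and Smith 2006).

## Conclusions

Local tables and one static DCOP per time step can control an MD-DCOP nearly optimally on any constraint graph. This holds when local sizes and imbalance are bounded and, for average reward, when constraints forget their states at a fixed rate. The required number of auxiliary bits is independent of the network size. In the worst case, it is polynomial in the imbalance and exponential in a power of $1/\epsilon$.

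Two gaps remain. For discounted reward, our exponents match up to logarithms, but for average reward they are $1/\epsilon$ and roughly $1/\epsilon^2$. Also, the lower bound uses unequal weights, and we do not know whether exponentially many bits are needed when all weights are equal.
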